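# Domain-Lifted Sampling for Two-Variable Logic with Counting and Any Number of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the models of a two-variable sentence be sampled efficiently when several of its relations must each form a spanning tree? Wang, van Bremen, Wang, and Kuželka (2022) gave a lifted sampler for universal two-variable sentences with cardinality constraints and a single tree constraint. Later samplers cover the two-variable fragment with counting quantifiers, $\mathbf{C}^2$, but without trees. We prove that $\mathbf{C}^2$ with cardinality constraints and *any fixed number* of tree and rooted forest constraints is domain-liftable under sampling. The sampler is exact, and its expected running time is polynomial in the domain size. The trees may share edges and may interact in any way that the sentence can express.

## Introduction

The *first-order sampling* problem asks for a random model of a fixed sentence on the domain $\{1,\dots,n\}$, drawn with probability proportional to its weight. A sampler is *domain-lifted* if its running time is polynomial in $n$. Wang et al. (2022) introduced the problem. Their main theorem gives a lifted sampler for $\mathbf{UFO}^2$, the sentences $\forall x\forall y:\psi(x,y)$ with $\psi$ quantifier-free, together with cardinality constraints and one tree constraint.

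Many structures contain more than one tree. Consider a bipartite network of maximum degree seven that is made of three edge-disjoint spanning trees. It is described by

$$
\begin{aligned}
&\mathsf{Tree}(R_1)\wedge\mathsf{Tree}(R_2)\wedge\mathsf{Tree}(R_3)\wedge |C|=\lfloor n/2\rfloor\;\wedge\\
&\textstyle\bigwedge_{i<j}\forall x\forall y:\neg(R_i(x,y)\wedge R_j(x,y))\;\wedge\\
&\textstyle\bigwedge_i\forall x\forall y:R_i(x,y)\rightarrow(C(x)\leftrightarrow\neg C(y))\;\wedge\\
&\forall x\,\exists^{\le 7}y:R_1(x,y)\vee R_2(x,y)\vee R_3(x,y).
\end{aligned}
$$

The same need arises in statistical-relational models whose population carries several hierarchies or sequences.

In this paper, we show that every such sentence has an exact sampler with expected polynomial running time (Theorem 2). The theorem replaces $\mathbf{UFO}^2$ by $\mathbf{C}^2$ and removes the limit on the number of trees. To our knowledge, no lifted sampler was known for two tree constraints, even over $\mathbf{UFO}^2$.

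The proof covers the models by polynomially many *relaxations*, which allow cycles and are easy to sample. We show that no relaxation outweighs the set of true models by more than a polynomial factor, so rejection sampling is efficient.

## Related Work

Wang et al. (2023, 2024) extended lifted sampling from $\mathbf{UFO}^2$ to the full two-variable fragment, and then to $\mathbf{C}^2$ with cardinality constraints. Zou et al. (2026a) gave a faster sampler for $\mathbf{C}^2$. We use the element-by-element recursion of these papers to sample our relaxations. Zou et al. (2026b) sample graphs of bounded treewidth with monadic second-order properties. That setting does not contain ours, since a union of two trees can have unbounded treewidth.

For counting, $\mathbf{C}^2$ is domain-liftable (Kuželka 2021), also with one tree axiom (van Bremen and Kuželka 2023). A second constrained relation can destroy tractability. Kuang et al. (2025) prove $\#\mathsf{P}_1$-hardness for two linear orders and for two acyclic relations, and give an algorithm for a linear order with an additional successor relation.

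Jeż, Michaliszyn, and Witkowski (2026) decide finite satisfiability of two-variable logic with any number of successor relations. Their signed count of cycle-free matchings is the feasibility test in our appendix. They do not treat sampling, counting quantifiers or branching trees.

Three further ideas come from combinatorics. Frieze et al. (1996) generate Hamilton cycles by rejection from 2-factors. Our double counting follows the switching method (see McKay and Wormald 1990). Setting aside a small structure to remove the last defects is the absorbing method (Rödl, Ruciński, and Szemerédi 2006).

## Background

### First-Order Logic

Vocabularies are finite and consist of unary and binary predicates and equality. The fragment $\mathbf{C}^2$ uses two variables and allows the quantifiers $\exists^{\ge\ell}$, $\exists^{\le\ell}$ and $\exists^{=\ell}$. A *world* interprets the predicates on $[n]=\{1,\dots,n\}$, where we assume $n\ge2$. We write $|P|$ for the number of true ground atoms of $P$.

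Sentences may be conjoined with three kinds of constraints.

- A *cardinality constraint* is a condition on $n$ and the numbers $|P|$ that is decidable in time polynomial in $n$. Several of them combine into one.
- A *tree constraint* $\mathsf{Tree}(R)$ says that $R$ is the symmetric, irreflexive edge relation of a tree on $[n]$.
- A *forest constraint* $\mathsf{Forest}(F)$ says that $F$ is the graph of a partial function with no directed cycle. Thus $F$ is the child-to-parent relation of a rooted forest.

### Weighted First-Order Model Counting

A *weighting* gives each predicate $P$ non-negative rational weights $w(P)$ and $\bar w(P)$. The weight of a world is

$$W(\mu)=\prod_P w(P)^{|P|}\,\bar w(P)^{\,n^{arity(P)}-|P|}.$$

The weight of a set of worlds is the sum of their weights. The weight of the set of models of $\Gamma$ is denoted by $\mathsf{WFOMC}(\Gamma,n,w,\bar w)$.

### Combinatorial Tools

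The *walk* of a partial function $f$ from $x$ is $x,f(x),f(f(x)),\dots$, continued while defined. A *$d$-interval* is a union of at most $d$ closed intervals of the real line.

**Theorem 1** (Alon 1998)**.** *If a finite family of $d$-intervals has no $M+1$ pairwise disjoint members, then some set of at most $2d^2M$ points meets every member.*

We also use the theorem of Erdős and Szekeres (1935): every sequence of $s^2+1$ distinct numbers has a monotone subsequence of length $s+1$.

## Problem Statement

**Definition 1.** *Let $\Gamma$ be a sentence with constraints, and fix a weighting. A weighted model sampler takes $n$ as input. If $\mathsf{WFOMC}(\Gamma,n,w,\bar w)=0$, it reports this. Otherwise it outputs each model $\mu$ with probability exactly $W(\mu)/\mathsf{WFOMC}(\Gamma,n,w,\bar w)$. A class of sentences is domain-liftable under sampling if every member, under every weighting, has a sampler that uses fair coins and runs in expected time polynomial in $n$.*

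With fair coins, a bound in expectation is unavoidable, even for drawing one of three equally likely outcomes. Wang et al. (2022) instead treat an exact random draw as one step and obtain worst-case bounds. For one tree we obtain such a bound as well (Proposition 2). For several trees our bound is in expectation in either model.

Simply ignoring acyclicity and rejecting afterwards does not work.

**Example 1.** *Take $\mathsf{Forest}(F)$ with $\forall x\forall y:F(x,y)\to(C(x)\leftrightarrow C(y))$ and $\forall x:C(x)\to\exists y\,F(x,y)$. Let $w(C)=2$, and let all other weights be $1$. Every model has $C$ empty, so the models have total weight $(n+1)^{n-1}$. If cycles are allowed, the worlds with $C=[n]$ alone have weight $(2n)^n$.*

## Domain-Liftability Under Sampling of $\mathbf{C}^2$ with Forest Constraints

**Proposition 1.** *The fragment $\mathbf{C}^2$ with cardinality constraints and any number of forest constraints is domain-liftable under sampling.*

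We first describe the sampler, then show that it reaches every model, and finally bound its running time.

Fix a $\mathbf{C}^2$ sentence $\Gamma$, a cardinality constraint $\mathcal C$, and forest constraints on $F_1,\dots,F_k$, where $k\ge1$. A quantity is *bounded* if it has an upper bound depending only on $\Gamma$ and $k$.

### Main Algorithm

**Profiles.** For $a\ne b$, the *2-type* $\mathrm{tp}(a,b)$ lists the truth values of all atoms over $a$ and $b$. Let $d_p(a)$ be the number of $b$ with $\mathrm{tp}(a,b)=p$. Given a threshold $T$, the *profile* of $a$ is the vector $(\min(d_p(a),T))_p$. The *census* of a world is the number of ordered pairs of each 2-type. It determines all cardinalities, and hence the weight.

Add to $\Gamma$ the statement that each $F_j$ is an irreflexive, asymmetric partial function. Express all quantifiers through $\exists^{\ge\ell}$. From the inside out, replace each subformula $\exists^{\ge\ell}y\,\psi(x,y)$ by a fresh atom $A(x)$ with both weights $1$, and add the definition $\forall x:A(x)\leftrightarrow\exists^{\ge\ell}y\,\psi(x,y)$. Treat quantifiers over $x$ symmetrically. Every model has exactly one expansion.

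Choose $T\ge2$ at least as large as every $\ell$. A world now satisfies $\Gamma$ exactly when all its profiles belong to a fixed set. We call a model of $\Gamma\wedge\mathcal C$ a *candidate*. A candidate in which every $F_j$ is acyclic is a *solution*.

A *witness set* $N(a)$ consists, for each $p$, of exactly $\min(d_p(a),T)$ elements $b$ with $\mathrm{tp}(a,b)=p$. Its size is at most $D$, defined as $T$ times the number of 2-types. We will use the constants

$$
\begin{aligned}
L&=2^{2^k}+1,\\
K&=8(D+1)(T+1)+2T(L+k)+4k(D+1),\\
\Lambda&=2(4D+1)(L+3K)+4K(D+k).
\end{aligned}
$$

**Threads and sorts.** A true atom $F_j(a,b)$ is a *$j$-arc*, with *colour* $j$, *source* $a$ and *target* $b$. An *edge* is a pair of elements carrying at least one arc. It carries at most one arc of each colour. We write it as $(a,b)$, with *tail* $a$ and *head* $b$, in the direction of its arc of least colour. Its arcs from $a$ to $b$ are *forward*, and the others are *backward*.

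A *thread* is a name $\theta$ together with a colour and two distinct elements, its *start* and its *end*. Given a set of threads, a *decoration* of a candidate gives each arc at most one name. The arcs named $\theta$ must have the colour of $\theta$. They must form a directed path from its start to its end together with zero or more directed cycles, all vertex-disjoint. This is a condition on in-degrees and out-degrees only. A thread without cycles is *intact*. An arc without a name is *plain*. A decorated candidate has the weight of its underlying world.

The *sort* of an edge $(a,b)$ consists of $\mathrm{tp}(a,b)$, the profiles of $a$ and $b$, and the set of names on its arcs. A sort is *thin* if it has a name or a backward arc. Every element is the tail of at most one edge of each sort, and the head of at most one edge of each thin sort.

**Definition 2** (Frame)**.** *A frame $\varphi$ consists of:*

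- *a set $\Theta$ of threads;*
- *a list $e_1,\dots,e_m$ of distinct sorts;*
- *sets $\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_m\subseteq[n]$;*
- *for each $t\in[m]$, a set $Y_t$ of vertex-disjoint ordered pairs of elements of $P_t\setminus P_{t-1}$.*

*Its size is $|\Theta|+|P_m|$.*

We take the names to be $1,\dots,|\Theta|$. For frames of bounded size, $m$ is bounded, and there are polynomially many such frames. The edges in $Y_t$ will be used to break cycles through edges of sort $e_t$. The threads will ensure that an arc redirected into $Y_t$ cannot close such a cycle.

**Relaxations.** Fix a frame and a decorated candidate whose edges all have sorts in the list. For $1\le t\le m+1$, define a partial function $f_j^t$ from the $j$-arc leaving $x$:

$$
f_j^t(x)=\begin{cases}
\text{the end of }\theta&\text{if the arc is named }\theta,\\
\text{its target}&\text{if it is plain and on an edge of sort }e_s\text{ with }s\ge t.
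\end{cases}
$$

In all other cases $f_j^t(x)$ is undefined. Call $x$ *$(j,t)$-safe* if the walk of $f_j^t$ from $x$ terminates without using a plain arc. Safety depends only on the sort of the edge that carries each element's outgoing $j$-arc.

For $t\in[m]$, condition $(\mathrm A_t)$ has three parts.

- **(a)** The pairs in $Y_t$ are edges of sort $e_t$, and the target of every plain $j$-arc on them is $(j,t)$-safe.
- **(b)** For all $x\in P_t$ and all $j$, either $x$ is $(j,t)$-safe or $x$ is the source of a plain $j$-arc on $Y_t$.
- **(c)** Either every edge of sort $e_t$ meets $P_t$, or the following holds. We have $|Y_t|\ge\Lambda$, and witness sets can be chosen so that each element outside $P_t$ lies in $N(c)\cup N(d)$ for at most $|Y_t|/(4K)$ edges $(c,d)\in Y_t$.

An edge of sort $e_t$ is *loose* if it avoids $P_t$. To *rematch* a sort that has names is to replace its loose edges by an arbitrary bijection between their tails and their heads, moving the named arcs accordingly. Sorts without names are left alone. Rematching is a formal operation on named arcs. It may create loops or parallel arcs, and it need not produce a world. Each thread remains a path together with cycles.

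**Definition 3** (Relaxation)**.** *For $1\le t\le m+1$, let $\Omega_t(\varphi)$ be the set of decorated candidates whose edges have sorts in the list and which satisfy:*

1. *$(\mathrm A_s)$ holds for all $s<t$;*
2. *every $f_j^t$ is acyclic;*
3. *some rematching of $e_1,\dots,e_{t-1}$ makes all threads intact.*

*The relaxation of $\varphi$ is $\Omega(\varphi)=\Omega_{m+1}(\varphi)$.*

The algorithm rests on three lemmas.

**Lemma 1** (Covering)**.** *There is a constant $B$ such that every solution has a decoration in $\Omega(\varphi)$ for some frame $\varphi$ of size at most $B$.*

**Lemma 2** (Sampling a relaxation)**.** *For frames of size at most $B$, one can test membership in $\Omega(\varphi)$ and compute $W(\Omega(\varphi))$ in polynomial time. If this weight is positive, one can sample from $\Omega(\varphi)$ in proportion to weight in expected polynomial time.*

**Lemma 3** (Density)**.** *For frames of size at most $B$ and all $t\in[m]$, we have $W(\Omega_{t+1}(\varphi))\le n^{O(1)}\,W(\Omega_t(\varphi))$.*

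A solution has at most one decoration for a given frame, because a thread of colour $j$ must be the unique $F_j$-path from its start to its end. Let $\nu(\mu)$ be the number of frames $\varphi$ of size at most $B$ for which the solution $\mu$ has a decoration in $\Omega(\varphi)$.

**Algorithm 1: Weighted Model Sampler for $\mathbf{C}^2$ with Forest Constraints**

1. Compute $Z_\varphi=W(\Omega(\varphi))$ for every frame of size at most $B$.
2. If all $Z_\varphi$ are zero, report that the weighted count is zero.
3. Draw $\varphi$ with probability proportional to $Z_\varphi$.
4. Draw a member of $\Omega(\varphi)$ in proportion to weight, and let $\mu$ be its underlying world.
5. If $\mu$ is a solution, return it with probability $1/\nu(\mu)$.
6. If nothing was returned, go to step 3.

### Covering the Solutions

*Proof of Lemma 1.* Fix a solution and a witness set for each element. Starting with no threads and $P_0=\emptyset$, we build the frame and the decoration in stages.

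At the beginning of stage $t$, call an edge *settled* if its sort is among $e_1,\dots,e_{t-1}$. If every edge is settled, stop. Otherwise let $e_t$ be the sort of an unsettled edge with the fewest names.

Let $G_j$ be the forest obtained from $F_j$ by deleting the plain arcs on settled edges. The *$j$-route* of $x$ is the path from $x$ to its root in $G_j$. To *secure* a route, we make each maximal run of plain arcs on it into a thread with a fresh name. This changes neither the forests $G_j$ nor any settled edge. It makes $x$ $(j,t)$-safe. The element stays safe, since later stages alter neither named arcs nor settled edges.

Let $J$ be the set of colours in which $e_t$ has a plain arc. Call two edges of sort $e_t$ *independent* if they are vertex-disjoint and no $j$-route with $j\in J$ contains arcs of both. Put

$$M=2\Lambda+2(k+1)(|P_{t-1}|+16DK).$$

*Case 1: there are $M$ pairwise independent edges of sort $e_t$.* Call an element *popular* if it lies in $N(c)\cup N(d)$ for more than $M/(8K)$ of these edges $(c,d)$. There are at most $16DK$ popular elements. Let $A$ consist of them and of $P_{t-1}$.

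From the $M$ edges, delete those that meet $A$ and those that have a plain arc on a route of an element of $A$. By independence, at most $(k+1)|A|$ edges are deleted. Let $Y_t$ be the rest, so that $|Y_t|\ge M/2\ge\Lambda$. Let $P_t$ consist of $A$ and the endpoints of $Y_t$. For all $x\in P_t$ and all $j$, secure the $j$-route of $x$, unless $x$ is the source of a plain $j$-arc on $Y_t$.

None of these routes contains a plain arc of $Y_t$. For $j\notin J$ there is no such arc, and for $x\in A$ this follows from the deletion. In the remaining case, $x$ is the target of the $j$-arc on an edge of $Y_t$, and the claim follows from independence and acyclicity.

The edges of $Y_t$ therefore keep their sort, and (a) and (b) hold. Part (c) holds because elements outside $P_t$ are not popular and $M/(8K)\le|Y_t|/(4K)$.

*Case 2: there are no $M$ pairwise independent edges of sort $e_t$.* For each $j\in J$, number the elements in depth-first order of $G_j$. The descendants of an element, including itself, then form an interval. Place these numberings, and one further copy of $[n]$, on disjoint parts of the line.

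Represent an edge of sort $e_t$ by the descendant intervals of the sources of its plain arcs, together with its two endpoints in the further copy. This is a $(k+2)$-interval. An element lies in the interval for colour $j$ exactly when its $j$-route contains the $j$-arc of the edge. Hence two edges are independent exactly when their representations are disjoint.

By Theorem 1, at most $2(k+2)^2M$ points meet all the representations. We may take them to be positions of elements. Add these elements to $P_{t-1}$ to obtain $P_t$, put $Y_t=\emptyset$, and secure all routes of all elements of $P_t$. Every edge that had sort $e_t$ either receives a new name or meets $P_t$. Thus $(\mathrm A_t)$ holds.

*Termination and size.* A route that enters a thread follows it to its end. Securing a route therefore creates at most $|\Theta|+1$ threads. So the size after a stage is bounded by a fixed function of the size before it.

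Suppose that the least number of names on an unsettled edge is $i$. From then on, every newly created sort has more than $i$ names. Each stage removes one sort from the unsettled ones. The number of stages until the minimum increases, or the construction stops, is thus at most the current number of possible sorts. This number is bounded in terms of the current size. Since $0\le i\le k$, induction on $i$ bounds the final size by a constant $B$.

Later stages preserve $(\mathrm A_t)$, since fresh names never produce an already listed sort. All threads are intact. Each $f_j^{m+1}$ maps elements to proper $F_j$-ancestors, so it is acyclic. The decorated solution therefore belongs to $\Omega(\varphi)$. □

### Complexity

The running time depends on the cost of one round and on the number of rounds. We treat them in turn.

#### Sampling a Relaxation

*Proof of Lemma 2.* Let $S$ consist of $P_m$ and the starts and ends of all threads. Label each ordered pair $(a,b)$ by its 2-type, its names, the profiles of $a$ and $b$, and the identities of those of $a,b$ that belong to $S$. The alphabet is bounded, and the label of $(a,b)$ determines that of $(b,a)$.

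In an arbitrary labelling over this alphabet, the *extended profile* of $a$ records the number of pairs $(a,b)$ with each label, truncated at $T$. A *block* is the set of all labellings with a given extended profile at each element and a given total count of each label.

The extended profile of $a$ shows whether the labels at $a$ agree on its atoms and report its profile and identity correctly. It also shows whether that profile is allowed and whether the degree conditions of the threads hold at $a$. Together, the extended profiles determine:

- which sorts occur, and all labels on pairs that meet $S$;
- safety and the functions $f_j^{m+1}$;
- the loose tails of every sort and the loose heads of every thin sort.

The label counts determine the census. Hence $\Omega(\varphi)$ is a union of blocks, and weight is constant on each of them. Moreover, $\Omega(\varphi)$ is invariant under permutations that fix $S$ pointwise, and the blocks form polynomially many orbits under these permutations.

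Membership in $\Omega(\varphi)$ can be tested in polynomial time. For part (c) we try all witness sets of the boundedly many endpoints of $Y_t$. Condition 3 is treated in the appendix, and the other conditions are immediate.

To count a block, remove the elements one at a time, choosing the labels between the removed element and all remaining ones. The *state* of a remaining element is its prescribed extended profile together with its truncated label counts towards the removed elements. The number of completions depends only on the number of elements in each state and on the label counts still required. There are polynomially many such summaries.

In one step, we choose how many elements of each state receive each label. The number of ways to do so is a product of multinomial coefficients. We keep only the choices that give the removed element its prescribed extended profile. This recursion counts the block in polynomial time, using integers of $O(n^2)$ bits. Tracing it back produces one member, or a uniformly random member.

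We can therefore select the orbits contained in $\Omega(\varphi)$ by testing one member of each. The weight of an orbit is the product of its number of blocks (a multinomial coefficient), the size of a block, and the weight of a member. To sample, draw an orbit in proportion to its weight, then a uniform block in it, and then a uniform member of that block. □

#### Two Local Moves

Given witness sets, call a pair $\{a,b\}$ *free* if $a\ne b$, $a\notin N(b)$ and $b\notin N(a)$. Since each $F_j$ is a partial function, an edge is never free. The *content* of an ordered pair is its 2-type together with its names.

**Lemma 4.** *Let $(a_i,b_i)$ be distinct edges of one sort in a decorated candidate. Let $b_i'$ have the same profile as $b_i$, and let the pairs $\{a_i,b_i'\}$ be distinct and free. Assume one of the following:*

1. *the list $(b_i')$ is a rearrangement of the list $(b_i)$;*
2. *there is only one edge, its sort is not thin, and $d_p(b_1)>T$ for $p=\mathrm{tp}(b_1,a_1)$.*

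*Exchange the contents of $(a_i,b_i)$ and $(a_i,b_i')$ for all $i$. The result is a decorated candidate with the same profiles and census. The pairs $(a_i,b_i')$ replace the pairs $(a_i,b_i)$ as edges of that sort, and all other edges keep their sorts.*

*Proof.* Elements with equal profiles satisfy the same one-element atoms. So the exchange is well defined, and it preserves the census.

The $i$th exchange does not affect the degrees of $a_i$. It moves one unit of $q$-degree from $b_i'$ to $b_i$, where $q=\mathrm{tp}(b_i',a_i)$ carries no arc. Since the pair is free, $b_i'$ has $T$ witnesses of type $q$. So does $b_i$, which has the same profile. These witness pairs are neither free nor edges, so no exchange alters them. Both truncated $q$-degrees remain $T$.

For $p=\mathrm{tp}(b_i,a_i)$, all $p$-degrees are unchanged in case 1. In case 2, the two affected degrees are at least $T$ both before and after. Thus profiles are preserved. Degrees within threads are unchanged in case 1, and no named arc moves in case 2. □

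The second move is the familiar interchange of two segments of a path. It also applies to the formal edges produced by rematching.

**Lemma 5.** *Suppose all threads are intact. Let $u$ be an edge, and take any $L$ other edges of the same sort. Among them are distinct $v,v',v''$ such that exchanging the heads of $u$ and $v$, and also those of $v'$ and $v''$, leaves all threads intact.*

*Proof.* The sort has at most $k$ names. Each of these threads orders the $L$ edges, if we read it cyclically starting just after $u$. Applying the Erdős–Szekeres theorem at most $k$ times gives $v',v,v''$ with $v$ between $v'$ and $v''$ in every one of these orders.

On one such thread, let the four arcs be $s_i\to z_i$, for $i=1,2,3,4$ in path order. They are all forward or all backward. In either case, the move exchanges the targets of arcs 1 and 3, and those of arcs 2 and 4. The thread becomes

$$\cdots s_1\to z_3\cdots s_4\to z_2\cdots s_3\to z_1\cdots s_2\to z_4\cdots,$$

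which is again a single path. The other threads are untouched. □

#### Bounding the Number of Rounds

We now prepare the proof of Lemma 3. Fix $\varphi$ and $t$, and write $e=e_t$, $P=P_t$ and $Y=Y_t$. Call two decorated candidates *equivalent* if they have the same:

- profile at each element, and census;
- edges of each sort other than $e$;
- contents on all pairs that meet $P$;
- set of tails of sort $e$ and, if $e$ is thin, set of heads of sort $e$.

Equivalent candidates have equal weight and equally many edges of sort $e$. They agree on the sort that carries each element's outgoing $j$-arc. Hence they agree on safety, on $f_j^{t+1}$, and on $(\mathrm A_s)$ for $s\le t$. They also admit the same rematchings of $e_1,\dots,e_t$. So $\Omega_{t+1}(\varphi)$ is a union of equivalence classes.

Fix one such class $\mathcal X$. Fix a rematching of $e_1,\dots,e_{t-1}$ that makes all threads intact when combined with some rematching of $e$. If $e$ has names, call a bijection between its loose tails and loose heads *good* if it makes all threads intact when combined with this fixed rematching.

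Let $Q_0$ be the set of edges of sort $e$ that meet $P$. It is common to all of $\mathcal X$. Consider a set $Q\supseteq Q_0$ of edges of sort $e$ in some member of $\mathcal X$. Let $\mathcal X_Q$ be the set of members in which all pairs of $Q$ are edges of sort $e$. Let $g_j^Q$ be $f_j^{t+1}$ extended by the plain $j$-arcs on $Q$.

Call $Q$ *viable* if every $g_j^Q$ is acyclic and, when $e$ has names, $Q\setminus Q_0$ extends to a good bijection.

The set $Q_0$ is viable. Indeed, a cycle of $g_j^{Q_0}$ would use a plain arc on $Q_0$ and so pass through $P$. But by (a) and (b), the walk of $f_j^t$ from any element of $P$ terminates.

**Lemma 6.** *Let $Q$ be viable. In a uniformly random member of $\mathcal X_Q$, the expected number of edges $u\notin Q$ of sort $e$ for which $Q\cup\{u\}$ is not viable is at most $K$.*

*Proof.* Call an edge of sort $e$ outside $Q$ *open*. Let $\Phi$ be the set of pairs $u=(a,b)$ that are open edges in some member of $\mathcal X_Q$ and for which $Q\cup\{u\}$ is not viable. A pair can lie in $\Phi$ for three reasons.

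- No good bijection contains both $Q\setminus Q_0$ and $u$. For each $b$, this holds for fewer than $L$ tails $a$. Otherwise, take a good bijection extending $Q\setminus Q_0$, and apply Lemma 5 to its edge with head $b$ and its edges at $L$ such tails. One of these tails becomes matched to $b$, a contradiction.
- A forward plain $j$-arc closes a cycle. Then the walk of $g_j^Q$ from $b$ ends at $a$, so $b$ and $j$ determine $a$.
- A backward plain $j$-arc closes a cycle. Then $a$ and $j$ determine $b$.

Consequently,

$$|\Phi\cap(A\times H)|\le(L+k)\max(|A|,|H|)\qquad\text{for all }A,H\subseteq[n].\tag{1}$$

If $e$ is not thin, only the second reason occurs, so each head lies in at most $k$ pairs of $\Phi$.

Call an open edge $(a,b)$ *tight* if $e$ is thin or $d_p(b)\le T$ for $p=\mathrm{tp}(b,a)$. Call it *slack* otherwise. Choose witness sets in each member of $\mathcal X_Q$.

*Tight edges.* Condition on there being $r\ge1$ tight edges, and let $X$ count those in $\Phi$. Each element is an endpoint of at most $T+1$ tight edges. Say that two tight edges, possibly equal, *clash* if an endpoint of one lies in $N(x)\cup\{x\}$ for an endpoint $x$ of the other. With $\gamma=2(D+1)(T+1)$, there are at most $2\gamma r$ ordered clashing pairs. Hence at most $4\gamma$ tight edges clash with more than $r/2$ tight edges.

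Choose a tight edge $(a,b)\in\Phi$ and a tight edge $(a',b')$ that does not clash with it. There are at least $(X-4\gamma)r/2$ choices. Use Lemma 4 to replace the two edges by $(a,b')$ and $(a',b)$. The result lies in $\mathcal X_Q$ and again has $r$ tight edges.

To undo the move from a given result, it suffices to specify $(a,b)$ and $a'$, because $b'$ is the head of the edge of sort $e$ with tail $a$. Here $a$ is a tail and $b$ is a head of tight edges of the result. By (1), there are at most $(L+k)r$ choices of $(a,b)$. There are then at most $T$ choices of $a'$. Counting the moves in both directions gives

$$\mathbb E[X]\le4\gamma+2T(L+k).$$

*Slack edges.* Here $e$ is not thin. Let $X'$ count the slack edges in $\Phi$. Let $H$ be the set of elements outside $P$ that have the head profile of $e$, and put $h=|H|$. Then $X'\le|\Phi|\le kh$. If $h<4(D+1)$, this gives $X'\le4k(D+1)$.

Suppose instead that $h\ge4(D+1)$. At most $4D$ elements lie in $N(b')$ for more than $h/4$ elements $b'\in H$. Every other element forms a free pair with at least $h-h/4-(D+1)\ge h/2$ elements of $H$.

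Distinct slack edges have distinct tails. So there are at least $(X'-4D)h/2$ ways to replace a slack edge $(a,b)\in\Phi$ by a free pair $(a,b')$ with $b'\in H$. By Lemma 4, the result lies in $\mathcal X_Q$. The result and the pair $(a,b)$ determine the original, so each result arises at most $kh$ times. Therefore $\mathbb E[X']\le4D+2k\le4k(D+1)$.

The bounds for tight and slack edges add up to $K$. □

The next lemma uses the edges of $Y$ to deal with the last few open edges.

**Lemma 7.** *Suppose $\omega\in\mathcal X_Q$, where $Q$ is viable and omits at most $K$ of the edges of sort $e$ in $\omega$. Then some $\omega'\in\Omega_t(\varphi)$ has the same weight as $\omega$ and differs from it on at most $8K$ unordered pairs.*

*Proof.* Suppose $r\le K$ edges are omitted. If $r=0$, then $f_j^t=g_j^Q$ and the fixed rematching makes all threads intact, so we take $\omega'=\omega$.

Let $r>0$. The second alternative of (c) then holds. Use the witness sets it provides for the endpoints of $Y$, and arbitrary ones elsewhere.

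List the tails of the omitted edges as $a_1,\dots,a_r$, and their heads, with multiplicity, as $b_1,\dots,b_r$. If $e$ has names, index them so that the pairs $(a_i,b_i)$ complete $Q\setminus Q_0$ to a good bijection. Let $U$ be the set of all these elements. Then $|U|\le2K$ and $U\cap P=\emptyset$.

*Choosing edges of $Y$.* Discard from $Y$:

1. the edges $(c,d)$ for which $N(c)\cup N(d)$ meets $U$;
2. the edges that meet $N(x)$ for some $x\in U$;
3. the edges with a plain $j$-arc on the walk of $g_j^Q$ from some $x\in U$, for some $j$.

The first step discards at most $|Y|/2$ edges by (c), and the second at most $2KD$. By (a), a walk uses no further plain arc after a plain arc of $Y$. So the third step discards at most $2Kk$ edges. At least $(4D+1)(L+3K)$ edges remain.

Join two remaining edges if an endpoint of one lies in the witness set of an endpoint of the other. This graph has an orientation with out-degrees at most $2D$, so it is $(4D+1)$-colourable. Let $Y'$ be a set of $L+3K$ remaining edges, no two of which are joined.

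*Constructing $\omega'$.* Start formally from the edges $Q\cup\{(a_i,b_i):i\le r\}$ of sort $e$ and the fixed rematching of the earlier sorts. All threads are intact. For $i=1,\dots,r$, apply Lemma 5 to $(a_i,b_i)$ and $L$ unused edges of $Y'$. This replaces $(a_i,b_i)$ and three edges $(c_i,d_i)$, $(c_i',d_i')$, $(c_i'',d_i'')$ of $Y'$ by

$$(a_i,d_i),\qquad(c_i,b_i),\qquad(c_i',d_i''),\qquad(c_i'',d_i').$$

Each of the $4r$ new pairs contains an endpoint of $Y'$ that lies in no other new pair, so the new pairs are distinct. They are free in $\omega$ by the choice of $Y'$. They have the same tails and heads as the $r$ omitted edges together with the $3r$ used edges of $Y'$.

Lemma 4 therefore realises the whole replacement at once. It gives a decorated candidate $\omega'$ of the same weight, which differs from $\omega$ on at most $8r$ pairs.

*Checking membership.* No pair meeting $P_{t-1}$ has changed, and neither has any edge of another sort. Each element's outgoing $j$-arc is carried by the same sort as before, so safety is unchanged. Hence $(\mathrm A_s)$ still holds for $s<t$. By construction, the fixed rematching makes all threads of $\omega'$ intact.

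It remains to show that $f_j^t$ is acyclic in $\omega'$. Since $g_j^Q$ is acyclic, a cycle would have to use a plain $j$-arc on a new pair. Call these *new arcs*. Each leads from the source of a replaced $j$-arc to the target of a replaced $j$-arc.

If the target of a new arc is an endpoint of $Y'$, it is safe by (a), so it lies on no cycle. Every new arc on the cycle therefore has its target in $U$. Its source is then an endpoint of $Y'$, and hence the source of a plain $j$-arc on $Y'$ in $\omega$.

Follow the cycle from the target of one new arc to the source of the next, which may be the same arc. This part of the cycle belongs to $g_j^Q$. So the walk of $g_j^Q$ from an element of $U$ uses a plain arc on $Y'$. This contradicts the third discarding step. Thus $\omega'\in\Omega_t(\varphi)$. □

*Proof of Lemma 3.* Take a uniformly random member of $\mathcal X$ and reveal its edges of sort $e$ one at a time, starting from $Q_0$. Suppose the revealed set $Q$ is viable and $r>K$ tails remain unrevealed. Conditionally on what has been revealed, the member is uniform in $\mathcal X_Q$. By Lemma 6, the edge at one of these tails destroys viability with probability at most $K/r$. Reveal the edge at the least such tail.

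The process reaches a viable set that omits at most $K$ edges with probability at least

$$\prod_{r=K+1}^{n}\Bigl(1-\frac Kr\Bigr)\ge n^{-K}.$$

This holds in every class, and weight is constant on classes. So the members to which Lemma 7 applies have total weight at least $n^{-K}W(\Omega_{t+1}(\varphi))$. That lemma maps them into $\Omega_t(\varphi)$ and preserves weight. Each image has $n^{O(1)}$ preimages, because at most $8K$ pairs change and the set of possible contents is bounded. The inequality follows. □

*Proof of Proposition 1.* Let $Z^*$ be the total weight of the solutions, and put $Z=\sum_\varphi Z_\varphi$.

Every member of $\Omega_1(\varphi)$ is a decorated solution. To see this, suppose that $F_j$ had a cycle. All threads are intact, so if an arc of the cycle is named $\theta$, then the end of $\theta$ lies on the cycle. Hence $f_j^1$ is defined on all elements of the cycle and maps them into the cycle. This contradicts the acyclicity of $f_j^1$.

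A solution has at most one decoration per frame, so $W(\Omega_1(\varphi))\le Z^*$. Apply Lemma 3 for each of the boundedly many values of $t$, and sum over the polynomially many frames. Together with Lemma 1, this gives

$$Z^*\le Z\le n^{O(1)}Z^*.\tag{2}$$

In particular, step 2 of Algorithm 1 is correct.

Suppose $Z>0$. By Lemma 1, every solution has $\nu(\mu)\ge1$. One round therefore returns $\mu$ with probability

$$\nu(\mu)\cdot\frac{W(\mu)}Z\cdot\frac1{\nu(\mu)}=\frac{W(\mu)}Z.$$

So the output distribution is exactly $W(\mu)/Z^*$. The expected number of rounds is $Z/Z^*$, which is polynomial by (2). By Lemma 2, step 1 and each round take expected polynomial time. This includes computing $\nu(\mu)$, which takes one membership test per frame. □

## Domain-Liftability Under Sampling of $\mathbf{C}^2$ with Tree Constraints

We can now state the main result.

**Theorem 2.** *The fragment $\mathbf{C}^2$ with any number of tree, forest and cardinality constraints is domain-liftable under sampling.*

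*Proof.* For each constraint $\mathsf{Tree}(R)$, take a fresh binary predicate $F$ with both weights $1$. Replace the constraint by

$$\mathsf{Forest}(F)\ \wedge\ \bigl(\exists^{=1}x:\neg\exists y\,F(x,y)\bigr)\ \wedge\ \bigl(\forall x\forall y:R(x,y)\leftrightarrow(F(x,y)\vee F(y,x))\bigr).$$

Given $R$, the possible interpretations of $F$ correspond to the $n$ choices of a root. With $s$ tree constraints, each original model thus has exactly $n^s$ expansions, all of the same weight as that model. Sample an expansion by Proposition 1 and discard the fresh predicates. □

For a single tree, rejection can be avoided.

**Proposition 2.** *If an exact draw from an explicitly given distribution counts as one step, then $\mathbf{C}^2$ with cardinality constraints and one tree or forest constraint has a sampler with worst-case polynomial running time.*

*Proof.* Reduce to one forest constraint on $F$ as above. Run the recursion from the proof of Lemma 2 with 2-types as labels, making one change. The next element removed is chosen, by a fixed rule, among those that have no parent or whose parent has already been removed. This property can be read from the state. If elements remain and none qualifies, the number of completions is zero.

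All elements of a candidate can be removed in this way exactly when $F$ is acyclic. The recursion therefore counts and samples the solutions in each block. Draw an orbit of blocks of candidates in proportion to the weight of its solutions, and continue as in Lemma 2. □

## Applications

### Sampling Combinatorial Structures

Theorem 2 samples the networks of the introduction uniformly. More generally, it handles any fixed number of spanning trees under fixed degree bounds, colouring rules and prescribed sizes of their intersections.

It also covers any number of *successor relations*. A directed Hamiltonian path is a rooted forest with one root in which every element has at most one child.

As a further example, fix $d$ and consider $d$-tuples of disjoint perfect matchings $M_1,\dots,M_d$ on $[n]$ in which every two form a Hamiltonian cycle. Mark one element by a unary predicate. For all $i<j$, require that $M_i\cup M_j$, with the $M_i$-edge at the marked element removed, is a tree. Each tuple has $n$ markings, so Theorem 2 samples the tuples exactly uniformly.

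### Sampling from MLNs

Wang et al. (2022) reduce sampling from a Markov logic network (MLN) to weighted model sampling. Their reduction adds one defined predicate per soft formula and introduces no variables. Theorem 2 thus gives exact lifted samplers for two-variable MLNs with rational multiplicative weights, hard $\mathbf{C}^2$ formulas, and any number of tree, forest or successor relations.

## Discussion and Conclusion

We have shown that $\mathbf{C}^2$ remains domain-liftable under sampling with cardinality constraints and any fixed number of trees and rooted forests. The sampler never computes the weighted count of the constrained sentence. It needs only the polynomial comparison (2).

The result concerns data complexity. The constant $B$, and hence the degree of the polynomial, grows very quickly with the sentence, and we make no claim of practical efficiency. It would be interesting to lower this degree, to avoid rejection for several trees, and to treat several connectivity or unrooted forest constraints.

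## Appendix

### Testing for a Rematching with Intact Threads

We show how to test condition 3 of Definition 3, for $t=m+1$, in polynomial time. The argument is that of Jeż, Michaliszyn, and Witkowski (2026, Section 4), restated for our setting.

Call an element *inner* for a thread $\theta$ if it has both an incoming and an outgoing arc named $\theta$. This does not depend on the rematching. A *marking* gives each element $x$ a set $\sigma(x)$ of threads for which it is inner. It is *compatible* with a rematching if the two ends of every arc named $\theta$ agree on whether they are marked by $\theta$.

The start of a thread is not inner for it. Hence the markings compatible with a given rematching correspond exactly to the subsets of its thread cycles. Give each compatible pair of a marking and a rematching the sign $(-1)^{\text{number of marked cycles}}$. By inclusion–exclusion, the sum of all signs is the number of rematchings in which every thread is intact.

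Fix a marking. If a non-loose edge violates compatibility, the marking contributes zero. Otherwise, for each sort $e$ with names, group its loose tails and loose heads $x$ by the set $I$ of names of $e$ that lie in $\sigma(x)$. A compatible rematching is an independent choice of a bijection from tails to heads within each group. If some group has unequal numbers of tails and heads, the contribution is again zero.

The arcs named $\theta$ permute the elements marked by $\theta$. Exchanging two heads within a group composes this permutation with a transposition for each $\theta\in I$, and leaves the other permutations unchanged. The sign is therefore multiplied by $(-1)^{|I|}$.

It follows that the contribution is zero if some group with odd $|I|$ has at least two tails. Otherwise all compatible rematchings have the same sign, which can be read from any one of them. Their number is the product, over the groups, of the factorial of the number of tails.

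Finally, permuting elements with equal extended profiles preserves the non-loose edges and the sets of loose tails and heads. So the contribution of a marking depends only on how many elements of each extended profile receive each mark. There are polynomially many such count vectors. Summing their contributions with multinomial coefficients gives the number of suitable rematchings, and we test whether it is positive. □
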